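# Singular Values and Brown Measures near Zero for Networks of Rectangular Gaussian Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix obtained by contracting independent complex Gaussian tensors on a fixed connected graph, when the bond dimensions tend to infinity at arbitrary fixed ratios. Once the zero modes forced by the minimal cut are removed, the limiting law of the squared singular values has a gap at zero if and only if that cut is unique. Otherwise it gives $[0,\lambda]$ the mass $\lambda^{1/(s+1)}$, up to logarithmic factors, where $s$ is the length of the longest chain in the partial order defined by the minimal cuts. For closed circuits whose input is a minimal cut, the Brown measure of the limiting operator gives the disc of radius $\rho$ the mass $\rho^{2/s_\infty+o(1)}$. The explicit rational number $s_\infty$ need not be an integer and need not equal $s$.

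## I. Introduction

Products of independent Gaussian matrices describe signals sent through consecutive multi-antenna links [2] and the entanglement of random states on a chain [3]. For rectangular factors, Burda, Jarosz, Livan, Nowak and Swiech [1] found that only the bottlenecks matter near zero. If $s+1$ of the dimensions along the product take the smallest value, then the fraction of nonzero squared singular values below $\lambda$ is of order $\lambda^{1/(s+1)}$. If both outer dimensions are among them, the fraction of eigenvalues of modulus below $\rho$ is of order $\rho^{2/s}$. Their conclusions propose replacing the chain by a network, as happens for quantum states on graphs. They also conjecture that their relation between the two spectra is generic for rotationally symmetric ensembles.

In this paper we determine both exponents for tensor networks, the second one at the level of the Brown measure. Fix a finite connected graph, with multiple edges allowed and with two terminal vertices, *in* and *out*. Each edge $e$ has a dimension $N_e$, and
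$$N_e/N\to R_e\in(0,\infty)\qquad\text{as } N\to\infty. \tag{1}$$
Each non-terminal vertex carries a tensor with one index per incident edge. All entries are independent standard complex Gaussians. Contracting the tensors gives a matrix $\mathbf P$, with columns indexed by the edges at *in* and rows by the edges at *out*. An edge joining the two terminals is an identity factor. A path gives the model of [1].

Such networks appear in holography [4] and in the quantum max-flow problem [5]. For equal dimensions, Hastings [6] showed that the rank is asymptotic to the minimal cut. Fitter, Loulidi and Nechita [7] expressed the limiting moments through a partial order, studied further in [8], and identified the law when this order is series-parallel. Xu, Fu, Qiao and Tao [9] treated the upper spectral edge, again for equal dimensions. Two competing cuts with nontrivial link states were analyzed in [10]. For ordinary matrices with a block variance profile, Krüger and Renfrew [11] obtained an exponent at zero that is also given by a longest chain.

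With equal dimensions, a network has the same limiting law as a product of square matrices, which can be inverted one at a time. This fails under (1). The part between two neighboring minimal cuts can then be an arbitrarily complicated network, and its Dyson–Schwinger equations have operator unknowns in infinite dimension. Our main step is an optimal bound on the small singular values of such a part.

Section II fixes the notation and Section III states the results. Section IV treats the singular values and Section V the Brown measure. Section VI lists what remains open.

## II. Generalities

A *cut* is a set of vertices containing *in* but not *out*. Its dimension is the product of the $N_e$ over the edges leaving it. A cut is *minimal* if it has the fewest such edges and, subject to that, the smallest product of the $R_e$.

Minimal cuts are closed under union and intersection [13]. Discard the vertices that lie in all of them or in none. Group the others into *blocks*, two vertices being in the same block if no minimal cut separates them. Write $b\le b'$ if every minimal cut containing $b'$ contains $b$. We use two numbers:

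- $s$ is the largest number of blocks in a chain. It is zero exactly when the minimal cut is unique.
- $\kappa$ is the dimension of the convex hull of the indicator vectors of the longest chains. It is zero exactly when the longest chain is unique.

The rank of $\mathbf P$ is at most the smallest cut dimension $N_{\min}$. Rescale $\mathbf P$ so that $\mathbf Q=\mathbf P^\dagger\mathbf P$ has expected trace $N_{\min}$. Let $\nu$ be the limit of the mean distribution of the $N_{\min}$ largest eigenvalues of $\mathbf Q$; its existence is shown in Section IV A. We put
$$r(t)=\int\frac{t}{t+\lambda}\,d\nu(\lambda),\qquad t>0. \tag{2}$$
In the notation of [1], $r(t)=1+M(-t)$, where $M$ is the $M$-transform of $\nu$.

A *circuit* is a product of *gates* acting on a tensor product of *wires*. Each gate is an independent rectangular Gaussian matrix that acts on some of the wires and may change their dimensions. A circuit is *closed* if every wire ends with its initial dimension, so that $\mathbf P$ is square. Moving gates from the beginning to the end preserves the nonzero eigenvalues, and in this way one can always make the input a minimal cut.

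For such a circuit, draw an arrow $b\to b'$ whenever a wire leaves the block $b$ and next enters $b'$. Here wires are continued from the output back to the input, and the arrows created in this way are *marked*. Define
$$s_\infty=\max_{\text{directed cycles}}\frac{\text{number of arrows}}{\text{number of marked arrows}}. \tag{3}$$

A closed circuit converges in $*$-distribution to a bounded operator $x$. Its Brown measure $\mu$ [14] is the limiting eigenvalue distribution of $\mathbf P$ after adding a suitable vanishing Gaussian perturbation [15].

The letters $c,C$ denote positive constants that depend on the graph and the ratios.

## III. Results

**Theorem 1.** *Consider any network as in Section I, with any ratios (1).*

*(a) If the minimal cut is unique, then $\nu([0,c])=0$ for some $c>0$.*

*(b) Otherwise, for $0<t,\lambda\le 1/2$,*
$$c\,t^{\frac1{s+1}}\le r(t)\le C\,t^{\frac1{s+1}}|\log t|^{\kappa}, \tag{4}$$
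$$c\,\lambda^{\frac1{s+1}}|\log\lambda|^{-\kappa}\le\nu([0,\lambda])\le C\,\lambda^{\frac1{s+1}}|\log\lambda|^{\kappa}. \tag{5}$$

When the longest chain is unique, these bounds are sharp up to constants. In particular, every network with exactly two minimal cuts satisfies $\nu([0,\lambda])\asymp\sqrt\lambda$, like a single square Gaussian matrix. The logarithm in the upper bound is attained by the tensor product of $\kappa+1$ square Gaussian matrices.

**Theorem 2.** *Consider a closed circuit with at least one gate and any ratios (1), whose input is a minimal cut. For every $\varepsilon>0$ and $0<\rho\le1/2$, its Brown measure satisfies*
$$c\,\rho^{2/s_\infty}\le\mu(|z|\le\rho)\le C_\varepsilon\,\rho^{2/s_\infty-\varepsilon}. \tag{6}$$

For a single wire $s_\infty=s$, and we recover both exponents of [1]. In general the two numbers differ. Take five wires and square gates on the pairs $(12),(34),(23),(45),(51)$, in this order. Then $s=3$ and $s_\infty=5/2$, so the exponent in (6) is $4/5$.

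The measure $\mu$ is rotationally symmetric. The relation conjectured in [1], which holds for $R$-diagonal operators [16], would give the exponent $2/s=2/3$ in this example. It therefore does not extend to Gaussian circuits.

## IV. The Singular Values of a Network

### A. The limiting operator

We first repeat the reduction of [7, 9], keeping track of the ratios. Let $|\sigma|$ be the least number of transpositions whose product is $\sigma\in S_n$. Wick's formula gives
$$\frac{\mathbb E\operatorname{Tr}\mathbf Q^n}{N_{\min}}=N_{\min}^{\,n-1}\sum_{(\sigma_v)}\ \prod_{e=uv}N_e^{-|\sigma_u^{-1}\sigma_v|},$$
where $\sigma_{in}$ is the identity and $\sigma_{out}$ is a fixed $n$-cycle.

Choose a largest family of edge-disjoint paths from *in* to *out*, say $w$ of them. By the triangle inequality, a term survives the limit exactly when $\sigma$ is constant across unused edges and moves along a geodesic on each path. Contract the unused edges, and then all directed cycles. What remains is a circuit with $w$ wires, and its gates form a partially ordered set $\mathcal P$.

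Let $a_v$ be the limiting ratio of the output dimension of the gate $v$ to its input dimension, and put $a(I)=\prod_{v\in I}a_v$. Cuts with $w$ edges correspond to ideals (down-closed subsets) $I$ of $\mathcal P$. Minimal cuts correspond to the ideals minimizing $a(I)$, which we call minimal ideals. The $n$-th moment tends to
$$\Big(\frac{\min_I a(I)}{a(\mathcal P)}\Big)^{n-1}\sum_{\sigma}\prod_{v\in\mathcal P}a_v^{|\sigma_v|}, \tag{7}$$
where $\sigma$ runs over the order-preserving maps from $\mathcal P$ to the lattice of non-crossing permutations. These moments depend only on $(\mathcal P,a)$, so we may use any circuit with these data.

Give each gate a *private* wire. Give each nonempty chain of $\mathcal P$ a *spare* wire passing through its elements. At each gate place two independent square Gaussian matrices acting on all its wires. In the limit we obtain a von Neumann algebra with a trace $\tau$ and the following generators:

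- circular elements $c_v,c_v'$ for each gate;
- projections $p_v^-+p_v^+=1$ on each private wire, with $\tau(p_v^+)/\tau(p_v^-)=a_v$;
- a copy of $L^\infty[0,1]$, the limit of the diagonal matrices, on each spare wire.

By [17] this algebra is the graph product in which two generators are free if they share a wire and commute otherwise. We use three facts. The first two are the standard structure of graph products [18], and the third holds because the substitutions preserve the Gaussian law.

**(G1)** The space $L^2(\tau)$ has an orthonormal basis of reduced words. The conditional expectation onto a subfamily of generators deletes the words containing any other generator, so these expectations commute. With Wick polynomials as letters, each word has a degree in each gate. Multiplication by $c_v$ or $c_v^*$ changes only the degree in $v$, by one. Multiplication by $p_v^\pm$ changes no degree.

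**(G2)** Each generator is free from all the others, with amalgamation over the algebra of those that share no wire with it.

**(G3)** Let $q$ be a projection on a spare wire through $v$. The substitution $c_v\mapsto c_v(1-2q)$ defines a trace-preserving automorphism. So does the exchange of $qc_v$ with $qc_v'$ that fixes $(1-q)c_v$ and $(1-q)c_v'$. Both fix all other generators.

Write $\mathbb E_v$ for the conditional expectation that removes $c_v$ and $c_v'$. Write $\Phi_v$ for the one that keeps only the generators sharing no wire with $v$. In particular, $\Phi_v$ removes every gate comparable with $v$. Put
$$X=\prod_{v\in\mathcal P}p_v^+c_vp_v^-,\qquad P_I=\prod_{v\in I}p_v^+\prod_{v\notin I}p_v^-,\qquad D=\min_I\tau(P_I), \tag{8}$$
with larger gates on the left in the product for $X$.

The operator $X$ maps $P_\emptyset$ to $P_{\mathcal P}$, factors through every $P_I$, and is the limit of a circuit with data $(\mathcal P,a)$. Hence $\nu$ exists and is, up to a dilation, the normalized spectral distribution of the top part of $X^*X$ of trace $D$. We ignore this dilation, which affects only constants.

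Inserting a spare-wire projection $q$ just after a gate $u$ multiplies $a_u$ by $\tau(q)$. Inserting it just before a gate $v$ divides $a_v$ by $\tau(q)$. The *rank* of an operator means the trace of its support.

### B. The Dyson–Schwinger equations

For a bounded operator $Z$ and fixed $t>0$, let
$$G(Z)=\frac t{t+Z^*Z},\quad H(Z)=\frac t{t+ZZ^*},\quad F(Z)=-\tau\log G(Z),\quad d(Z)=\tau(1-G(Z)).$$
Replacing $G$ by $H$ changes neither $F$ nor $d$. For the operator (8), $d(X)=D(1-r)$.

The next lemma collects familiar tools. Formula (11) is the operator version of a capacity formula in [19], and (12) is the kind of bound used in operator scaling; compare [12].

**Lemma 1.** *Let $Z=Kc_vJ$, where $J$ and $K$ do not involve the gate $v$. Put $G=G(Z)$, $H=H(Z)$, $\alpha=\Phi_v(JGJ^*)$ and $\beta=\Phi_v(K^*HK)$. Then*
$$\mathbb E_vG=G(\beta^{1/2}J),\qquad \mathbb E_vH=H(K\alpha^{1/2}), \tag{9}$$
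*so that $Z$, $\beta^{1/2}J$ and $K\alpha^{1/2}$ have the same $d$. Moreover,*
$$\mathbb E_v(c_vJGJ^*c_v^*)\le\alpha, \tag{10}$$
$$F(Z)=F(\beta^{1/2}J)+F(K\alpha^{1/2})-d. \tag{11}$$
*For every invertible $0\le b\le1$ not involving $v$,*
$$F(Z)\le F\big(\Phi_v(K^*bK)^{1/2}J\big)-\tau\log b. \tag{12}$$

*Proof.* By (G2), every word $W$ obeys the planar Wick rule
$$\mathbb E_v(c_v^*W)=\sum_{W=W_1c_vW_2}\Phi_v(W_1)\,\mathbb E_v(W_2).$$
Apply it to the expansion of $t(1-G)=Z^*ZG$ at large $t$. This gives $t(1-\mathbb E_vG)=J^*\beta J\,\mathbb E_vG$, which extends to all $t>0$ by analyticity. The same argument for $Z^*$ completes (9).

Since $ZGZ^*=t(1-H)$, equation (9) gives $K\,\mathbb E_v(c_vJGJ^*c_v^*)K^*\le K\alpha K^*$. This proves (10) for invertible $K$. In general, replace $K$ by $(K^*K+\varepsilon)^{1/2}$ and let $\varepsilon\to0$.

By (9), $\tau(\alpha\beta)=td$, and the expression
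$$\tau\log(1+J^*\beta J/t)+\tau\log(1+K\alpha K^*/t)-\tau(\alpha\beta)/t$$
is stationary in $\alpha$ and $\beta$ within the range of $\Phi_v$. Its total derivative in $t$ is therefore $-d/t$, which is also the derivative of $F(Z)$. Both vanish at infinity, which proves (11).

Finally,
$$F(Z)+\tau\log b=\tau\log(b+b^{1/2}ZZ^*b^{1/2}/t)\le\tau\log(1+Z^*bZ/t).$$
Jensen's inequality for $\mathbb E_v$ gives (12). ∎

### C. Absence of additional zero modes

**Lemma 2.** *If $a(I)\ge1$ for every ideal $I$, then $X$ is injective on $P_\emptyset$.*

*Proof.* We route indices along a flow, as in [5]. Take a finite circuit with $w$ wires converging to $X$, with input dimension asymptotic to $DN^w$. Fix a large integer $m$. In each edge choose $m_e=R_em+O(1)$ disjoint groups of $\lfloor N/m\rfloor$ indices.

Give the directed edge $e$ the capacity $\log m_e$. For large $m$, a maximal flow has value $\log(Dm^w)+o(1)$. Every edge lies in a cut with $w$ edges, so it carries a flow $\log m+O(1)$. We can therefore decompose the flow into paths $\gamma$ whose weights $f_\gamma$ all tend to infinity with $m$. To do so, first assign a small multiple of $\log m$ to every path, and then decompose the remainder.

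Give $\gamma$ an alphabet of $\lfloor e^{f_\gamma}\rfloor$ letters. On each edge, assign distinct groups to the strings of letters of the paths through that edge. In each gate keep only the square submatrices joining groups with matching letters, and set all other entries to zero. Apart from zero rows and columns, the circuit becomes a direct sum of
$$\prod_\gamma\lfloor e^{f_\gamma}\rfloor=(1-o(1))Dm^w$$
circuits of square Gaussian gates. Their expected normalized log-determinants are bounded below as $N\to\infty$.

The function $\log\det(1+\mathbf Q/t)$ is plurisubharmonic in the entries, and the discarded entries of each gate can be multiplied by a phase without changing the law. Setting them to zero, one gate at a time, thus cannot increase its expectation. It follows that $F(X)\ge(1-\varepsilon)D\log(1/t)-C_\varepsilon$ for every $\varepsilon>0$. Letting $t\to0$ shows that $X$ has rank $D$. ∎

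### D. Flatness and the gap

In this subsection and the next, assume $a(I)\ge1$ for all ideals and $t\le1$. Put $G^0=G(X)P_\emptyset$. Then $\tau(G^0)=Dr$, and $t\le Cr$ because $X$ is bounded.

For a maximal gate $v$ write $X=p_v^+c_vY_v$, where $Y_v$ is $p_v^-$ times the product of the other gates. For maximal $v$ and minimal $u$, the operators $\alpha$ of Lemma 1 are
$$\alpha_v=\Phi_v(Y_vG^0Y_v^*),\qquad \alpha_u=\Phi_u(G^0).$$
Their traces are of order at most $r$. We now show that the same holds for their norms.

**Lemma 3.** *Suppose that $\mathcal P$ is connected and that $Y_v$ is bounded below on $P_\emptyset$ for every maximal $v$. Then, for all maximal $v$ and minimal $u$,*
$$\|\alpha_v\|+\|\alpha_u\|+\|\mathbb E_vG^0\|\le Cr.$$

*Proof.* Let $\omega_v=\tau(p_v^+)$. Apply (9) with $K=p_v^+$ and $J=Y_v$. It gives
$$\beta_v=\frac{\omega_vt}{t+\alpha_v},\qquad Y_v(\mathbb E_vG^0)Y_v^*\le\frac{t+\alpha_v}{\omega_v}. \tag{13}$$
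The left inverse $\Lambda_v=(Y_v^*Y_v)^{-1}Y_v^*$ is a norm limit of polynomials in the gates and private projections. By (13),
$$\mathbb E_vG^0\le\omega_v^{-1}\Lambda_v(t+\alpha_v)\Lambda_v^*. \tag{14}$$
If there is only one gate, $\alpha_v$ is a scalar and we are done.

Otherwise let $u<v$, with $u$ minimal and $v$ maximal, and write $Y_v=Y_{vu}c_uP_\emptyset$. Since $\Phi_u=\Phi_u\mathbb E_v$ and $\Phi_v=\Phi_v\mathbb E_u$, the bounds (14) and (10) give
$$\alpha_u\le\omega_v^{-1}\Phi_u(\Lambda_v\alpha_v\Lambda_v^*)+Ct,\qquad \alpha_v\le\Phi_v(Y_{vu}\alpha_uY_{vu}^*). \tag{15}$$

By connectedness there is a closed walk from $v$ that alternates between comparable maximal and minimal gates and visits every maximal gate. Composing (15) along it yields
$$\alpha_v\le\Psi(\alpha_v)+Ct.$$
Here $\Psi$ is a composition of maps $y\mapsto\Phi(AyA^*)$ on the algebra generated by the $c_u$ and $p_u^\pm$, and it does not depend on $t$. Approximate each left inverse by a polynomial, so that the resulting map $\Psi'$ satisfies $\|\Psi-\Psi'\|\le1/2$.

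Every gate lies below some maximal gate, so it is removed at some step of $\Psi'$. By (G1), the later steps raise its degree by a bounded amount. The range of $\Psi'$ thus has bounded degree in every gate, and is finite-dimensional. On this range the operator norm and the $L^1$ norm are equivalent. Hence
$$\|\Psi'(\alpha_v)\|\le C\tau(\Psi'(\alpha_v))\le C\tau(\alpha_v)\le Cr.$$
We obtain $\|\alpha_v\|\le\frac12\|\alpha_v\|+Cr$. The other two bounds follow from (14) and (15). ∎

**Proposition 4.** *If $a(I)>1$ for every nonempty ideal, then $X$ is bounded below on $P_\emptyset$.*

*Proof.* We use induction on the number of gates. If $\mathcal P$ is disconnected, $X$ is a tensor product of smaller cases, so assume that it is connected.

Choose a maximal gate $v$ and replace $a_v$ by $\theta a_v$, with $\theta<1$ so close to $1$ that the hypothesis persists. Call the new operator $\widetilde X$. If $q$ is a projection of trace $\theta$ on the spare wire through $v$ alone, then $\widetilde Xq$ has the original data $(\mathcal P,a)$. It suffices to bound $\widetilde Xq$ from below.

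Let $\Pi\le P_\emptyset$ be the spectral projection of $\widetilde X^*\widetilde X$ for $[0,t]$. Lemma 3 applies to $\widetilde X$ by the induction hypothesis. Together with Lemma 2, it gives $\|\mathbb E_v\Pi\|\le2\|\mathbb E_vG^0\|\to0$ as $t\to0$.

Apply (G2) to this spare wire. Let $S$ be the projection of $L^2(\tau)$ onto the words of the amalgamated free product that begin with a centered element of the wire. Then
$$(1-S)(q-\theta)(1-S)=0,\qquad S\Pi S=(\mathbb E_v\Pi)S.$$
These identities imply $\|\Pi(q-\theta)\Pi\|\le2\|\mathbb E_v\Pi\|^{1/2}$. Thus $\|\Pi q\|<1$ for small $t$. For $\xi$ in the range of $qP_\emptyset$, we conclude that $\|\widetilde X\xi\|^2\ge t(1-\|\Pi q\|^2)\|\xi\|^2$. ∎

For a general network, factor $X$ at the smallest and the largest minimal ideal. By Proposition 4, the last factor and the adjoint of the first factor are bounded below. The singular values of $X$ therefore agree, up to bounded factors, with those of the middle factor. If the minimal cut is unique, the middle factor is the identity. This proves Theorem 1(a).

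For part (b), we may from now on assume that both $\emptyset$ and $\mathcal P$ are minimal ideals.

### E. A single block

**Proposition 5.** *Suppose that $a(\mathcal P)=1$ and that $a(I)>1$ for every ideal $I\ne\emptyset,\mathcal P$. Then $r(t)\le C\sqrt t$.*

*Proof.* The hypothesis forces $\mathcal P$ to be connected. By Proposition 4, Lemma 3 applies to both $X$ and $X^*$.

Suppose that $r/\sqrt t\to\infty$ along a sequence $t\to0$, and pass to a tracial ultrapower along this sequence. Conditional expectations and automorphisms extend coordinatewise. For each maximal $v$, Lemma 3 provides bounded elements
$$\hat G_v=\big(r^{-1}\mathbb E_vG^0\big),\qquad \hat\alpha_v=\big(r^{-1}\alpha_v\big),\qquad \hat\beta_v=\big(r^{-1}\Phi_v(H(X)P_{\mathcal P})\big).$$
We have $\tau(\hat G_v)=\tau(\hat\beta_v)=D$. Both $\hat\alpha_v$ and $\hat\beta_v$ are supported in $P'=\prod_{u\ne v}p_u^+$. Since $\Phi_v(H(X)P_{\mathcal P})=\beta_vP'$ and $t/r^2\to0$, equation (13) gives
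$$\hat\alpha_v\hat\beta_v=0,\qquad \omega_vY_v\hat G_vY_v^*\le\hat\alpha_v,\qquad \Phi_v(Y_v\hat G_vY_v^*)=\hat\alpha_v. \tag{16}$$
Let $e_v$ be the support of $\hat\alpha_v$ and $E_v$ the support of $\hat G_v$. We will show that $e_v=P'$. Then (16) forces $\hat\beta_v=0$, a contradiction.

*Step 1: the projection $E_v$ is a kernel.* By (16),
$$\omega_v(\hat\alpha_v+\varepsilon)^{-1/2}\,Y_v\hat G_vY_v^*\,(\hat\alpha_v+\varepsilon)^{-1/2}$$
is a positive contraction of rank at most $\tau(E_v)$. Its trace tends to $\omega_v\tau(e_v)$ as $\varepsilon\to0$, so $\tau(E_v)\ge\omega_v\tau(e_v)$.

Let $X'$ be any injective map from $P_\emptyset$ to $P_{\mathcal P}$. The kernel of $(1-e_v)X'$ inside $P_\emptyset$ has trace at most $\tau(e_vP_{\mathcal P})=\omega_v\tau(e_v)$. Therefore
$$(1-e_v)X'E_v=0\quad\Longrightarrow\quad E_v=P_\emptyset\wedge\ker\big((1-e_v)X'\big). \tag{17}$$
The premise holds for $X'=X$, because $(1-e_v)Y_vE_v=0$ and $e_v$ commutes with $p_v^+c_v$. In particular, $\tau(E_v)=\omega_v\tau(e_v)$.

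*Step 2: $E_v$ involves no gate $u\le v$.* By construction it does not involve $v$. Fix $u<v$. Split the spare wire of the chain $\{u,v\}$ into projections $q_1,\dots,q_m$ of equal trace. Let $X_i$ be $X$ with $1-q_i$ inserted between $c_u$ and $c_v$. For large $m$, the strict inequalities in the hypothesis and Lemma 2 show that $X_i$ is injective.

The automorphism $c_v\mapsto c_v(1-2q_i)$ fixes $e_v$ and $E_v$, and sends $X$ to $2X_i-X$. Hence $(1-e_v)X_iE_v=0$. By (17), $E_v$ is determined by $e_v$ and $X_i$.

The exchange of $q_ic_u$ with $q_ic_u'$ fixes both $e_v$ and $X_i$, so it fixes $E_v$. Composing these exchanges over $i$, we find that $E_v$ is fixed by the exchange of $c_u$ with $c_u'$. Since $E_v$ does not involve $c_u'$, it does not involve $c_u$ either, by (G1).

*Step 3: all the $E_v$ coincide.* Let $u\le v$ be minimal. By (9), $\mathbb E_uG^0$ involves no gate above $u$, so $\mathbb E_u\hat G_v=(r^{-1}\mathbb E_uG^0)$. By Step 2, the support of the left side is $E_v$. The right side does not depend on $v$. By connectedness, all the $E_v$ equal one projection $E$.

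By Step 2, $E$ involves no gate, so it lies in the algebra of the private projections. There $P_\emptyset$ is a minimal projection, and $0\ne E\le P_\emptyset$. Thus $E=P_\emptyset$. It follows that $\omega_v\tau(e_v)=D=\omega_v\tau(P')$, and $e_v=P'$. ∎

### F. The upper bound

We can write $X$ as the ordered product of the operators $X_b$ of its blocks. Each block satisfies the hypothesis of Proposition 5. The operators of incomparable blocks commute and are independent. In this subsection, traces and ranks are normalized by the trace of the relevant input projection.

Split $X_b^{-1}=\sum_{y\ge0}A_{b,y}$ according to its singular values. For $y\ge1$ the piece $A_{b,y}$ contains those in $[2^y,2^{y+1})$, and $A_{b,0}$ contains the rest. By Proposition 5,
$$\operatorname{rank}A_{b,y}\le C2^{-y},\qquad \|A_{b,y}\|_2^2\le C2^y.$$
We may truncate these sums at an arbitrarily small cost in rank. Then $X^{-1}=\sum_{\mathbf y}A_{\mathbf y}$, where $A_{\mathbf y}$ is the ordered product of the $A_{b,y_b}$.

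Integrate out the blocks one at a time in $\tau(A_{\mathbf y}^*A_{\mathbf y'})$, starting from the innermost. Each step produces a scalar multiple of a projection, because the corner of the private algebra is one-dimensional. It follows that the $A_{\mathbf y}$ are orthogonal and
$$\|A_{\mathbf y}\|_2^2\le C\,2^{\sum_by_b}. \tag{18}$$

Call a block *critical* if it lies on a longest chain. Put $z_b=y_b$ for critical blocks and $z_b=(1-\frac1{2s})y_b$ for the others, and write $z(\mathcal A)=\sum_{b\in\mathcal A}z_b$. Fix $h\ge1$. Write $X^{-1}=T_1+T_2$, where $T_1$ collects the $\mathbf y$ such that $z(\mathcal A)>h$ for some antichain $\mathcal A$.

*The rank of $T_1$.* Replace each block by two elements $b^-<b^+$. An ideal $U$ of the doubled order determines the antichain
$$\mathcal A(U)=\{b:\ b^-\in U,\ b^+\notin U\},$$
and every antichain arises in this way. The function $f(U)=z(\mathcal A(U))$ is modular. Hence $U$ is its smallest maximizer exactly when
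$$f(U')<f(U)\ \text{ for } U'\subsetneq U,\qquad f(U')\le f(U)\ \text{ for } U'\supset U.$$

Fix $U$ and the values of $y_b$ on $\mathcal A=\mathcal A(U)$. The first condition then concerns only the blocks inside $U$, and the second only the blocks outside $U$. The sum of the terms of $T_1$ with these data therefore factors through $\prod_{b\in\mathcal A}A_{b,y_b}$. Consequently
$$\operatorname{rank}T_1\le C\sum_{\mathcal A}\ \sum_{(y_b)_{b\in\mathcal A}:\ z(\mathcal A)>h}2^{-\sum_{b\in\mathcal A}y_b}\le Ch^\kappa2^{-h}.$$
For the last step, note that each non-critical block contributes a convergent sum $\sum_y2^{-y/(2s)}$. An antichain contains at most $\kappa+1$ critical blocks, since longest chains through distinct such blocks have affinely independent indicator vectors.

*The norm of $T_2$.* By the weighted form of Dilworth's theorem, the polytope
$$\{z\ge0:\ z(\mathcal A)\le1\text{ for all antichains }\mathcal A\}$$
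is the convex hull of the indicator vectors of chains. Regard $\sum_by_b$ as a linear function of $z$. It equals $s$ on the longest chains and is at most $(s-1)/(1-\frac1{2s})<s$ on the others. Its maximum is thus attained on a face of dimension $\kappa$, and it decreases at least linearly with the distance from that face. By (18), $\|T_2\|_2^2\le Ch^\kappa2^{sh}$.

Combining the two bounds,
$$r(t)\le\operatorname{rank}T_1+t\|T_2\|_2^2\le Ch^\kappa\big(2^{-h}+t\,2^{sh}\big).$$
The choice $2^{-h}=t^{1/(s+1)}$ gives the upper bound in (4). In particular,
$$\int\log\lambda\;d\nu(\lambda)>-\infty. \tag{19}$$

### G. The lower bound

We return to the trace $\tau$ and write $d=d(X)$. Define a potential on the gates, and its increments for $u<v$, by
$$\varphi(v)=-\tau\log\mathbb E_vG(X),\qquad \ell(u,v)=\varphi(v)-\varphi(u)+d.$$

**Lemma 6.** *Suppose that $\emptyset$ and $\mathcal P$ are minimal ideals.*

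*(a) For every gate $v$, both $\varphi(v)$ and $F(X)+d-\varphi(v)$ are at least $D\log(1/r)$.*

*(b) We have $\ell(u,v)\ge0$. If a minimal ideal contains $u$ but not $v$, then $\ell(u,v)\ge D\log(1/r)$.*

*(c) Let $u_1<v_1<u_2<\dots<u_k<v_k$, and let $q$ be a projection of trace $1-\varepsilon$ on the spare wire of this chain. Let $X'$ be $X$ with $q$ inserted between $u_i$ and $v_i$ for every $i$. Then*
$$\varepsilon\sum_{i=1}^k\ell(u_i,v_i)\le F(X)-F(X')+2kd.$$

*Proof.* If $\operatorname{rank}Z\le D$ and $d(Z)=D(1-r)$, Jensen's inequality gives $F(Z)\ge D\log(1/r)$. Part (a) now follows from (9) and (11).

Take any chain $g_1<\dots<g_n$. Write $X=Z_nc_nZ_{n-1}\cdots c_1Z_0$, where $c_i=c_{g_i}$ and the $Z_i$ contain the other gates and the private projections. Let $J_i=Z_{i-1}c_{i-1}\cdots c_1Z_0$.

Starting from $K_n=Z_n$, apply Lemma 1 to $K_ic_iJ_i$ to obtain $\alpha_i$ and $\beta_i$. Then set
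$$W_i=K_i\alpha_i^{1/2},\qquad K_{i-1}=\beta_i^{1/2}Z_{i-1}.$$
No $K_i$ or $W_i$ involves a gate of the chain, so the recursion can continue. Moreover, $d(W_i)=d$.

By (9),
$$G(\beta_i^{1/2}J_i)=\mathbb E_{g_i}\cdots\mathbb E_{g_n}G(X)=\mathbb E_{g_i}G(X),$$
because $\mathbb E_{g_i}G(X)$ involves no gate above $g_i$. Thus $F(\beta_i^{1/2}J_i)=\varphi(g_i)$, and (11) gives
$$F(W_i)=\ell(g_i,g_{i+1})\quad(i<n),\qquad F(X)=\varphi(g_1)+\sum_{i=1}^nF(W_i)-nd. \tag{20}$$

For (b), use the chain $u<v$. If a minimal ideal $I$ separates the two gates, we can order the product so that $Z_1$ factors through $P_I$. Then $\operatorname{rank}W_1\le D$, and Jensen's inequality applies again.

For (c), let $q_i\in\{1,q\}$ be the factor inserted after $g_i$, and let $J_i'$ be $J_i$ with its insertions. The projection $q_i$ commutes with $K_i$ and $W_i$. Put $b=q_iH(W_i)+1-q_i$. Then
$$\Phi_{g_i}(K_i^*q_ibK_i)\le\beta_i,\qquad -\tau\log b=\tau(q_i)F(W_i).$$
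By (12),
$$F(q_iK_ic_iJ_i')\le F(\beta_i^{1/2}J_i')+\tau(q_i)F(W_i).$$
Since $\beta_i^{1/2}J_i'=q_{i-1}K_{i-1}c_{i-1}J_{i-1}'$, this iterates to
$$F(X')\le\varphi(g_1)+\sum_i\tau(q_i)F(W_i).$$
Comparison with (20), for $n=2k$, proves (c). ∎

We prove the lower bound in the uniform form needed in Section V. For a closed circuit whose input is a minimal cut, let $\nu_k$, $r_k$ and $s_k$ refer to the product of $k$ independent copies. The blocks of this product are the copies of the original blocks.

**Proposition 7.** *For such a circuit there is $c>0$ such that*
$$r_k(t)\ge(c^kt)^{1/(s_k+1)}\qquad\text{for all }k\ge1,\ 0<t\le1.$$
*For $k=1$ the bound holds for every nonempty $\mathcal P$ in which $\emptyset$ and $\mathcal P$ are minimal ideals.*

*Proof.* Let $X$ be the operator (8) for the $k$ copies, and let all constants be independent of $k$. The dilation between $X^*X$ and $\nu_k$ is exponential in $k$, so it is absorbed in $c^k$. Since each gate has norm at most $2$,
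$$F(X)\le D\log(1/t)+CkD. \tag{21}$$

In each block choose a spanning tree of pairs $u<v$ that share a wire of the original circuit. Fix one such pair. Its $k$ copies form a chain, because they lie on that wire. Form $X'$ as in Lemma 6(c), with a fixed $\varepsilon$ so small that the minimal ideals do not change.

Apply (19) to one modified copy. By multiplicativity of the Fuglede–Kadison determinant,
$$F(X')\ge D\log(1/t)-CkD.$$
Lemma 6(c) and (21) now show that the sum of $\ell$ over all tree pairs in all copies is at most $CkD$. Since $|\varphi(v)-\varphi(u)|\le\ell(u,v)+D$, the oscillations of $\varphi$ within the blocks add up to at most $CkD$.

Follow a longest chain of blocks. Any two consecutive blocks contain gates $u<v$ that are separated by a minimal ideal. Add Lemma 6(b) over these $s_k-1$ steps, and use Lemma 6(a) at the two ends. This gives
$$(s_k+1)D\log(1/r_k)\le F(X)+CkD,$$
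and (21) finishes the proof. ∎

This completes the proof of (4). To deduce (5), use
$$\nu([0,\lambda])\le2r(\lambda),\qquad \nu([0,\lambda])\ge r(\varepsilon\lambda)-2\varepsilon\,r(\lambda).$$
Since $1/(s+1)\le1/2$, it suffices to take $\varepsilon$ to be a small multiple of $|\log\lambda|^{-2\kappa}$. Theorem 1 is proved.

## V. The Brown Measure of a Closed Circuit

The $*$-moments of $x$ are sums over the Wick pairings that are non-crossing on every wire. In the word $(x^{*k}x^k)^n$, such a pairing leaves equally many starred and unstarred letters of a wire between any two paired letters. It can therefore pair a gate only with an adjoint in the same period of $x^k$. Hence $x^{*k}x^k$ has the law $\nu_k$ of $k$ independent copies. This is the circuit version of the relation between powers and products in [20].

A chain of blocks in $k$ periods is a directed path with fewer than $k$ marked arrows. Decomposing paths into cycles, and conversely repeating an optimal cycle in (3), gives
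$$s_k=ks_\infty+O(1).$$

By a theorem of Haagerup and Schultz [21], $(x^{*k}x^k)^{1/2k}$ converges strongly to an operator whose distribution is the image of $\mu$ under $z\mapsto|z|$. For $\rho'>\rho$ we have
$$r_k(\rho^{2k})\le\nu_k([0,\rho'^{\,2k}])+(\rho/\rho')^{2k}.$$
Let $k\to\infty$ and then $\rho'\downarrow\rho$. Proposition 7 gives
$$\mu(|z|\le\rho)\ge\lim_{k\to\infty}(c\rho^2)^{k/(s_k+1)}=(c\rho^2)^{1/s_\infty},$$
which is the lower bound in (6).

For the upper bound we use Brown's form of Weyl's inequality [14]. A bounded operator $y$ with Brown measure $\mu_y$ satisfies
$$\int\log_+\frac{|z|}{\rho}\,d\mu_y\le\tau\log_+\frac{|y|}{\rho},\qquad \int\log|z|\,d\mu_y=\tau\log|y|.$$
Take $y=x^k$, whose Brown measure is the image of $\mu$ under $z\mapsto z^k$, and replace $\rho$ by $\rho^k$. The second integral is finite by (19), so we may subtract it from the first. With Theorem 1, this yields
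$$(k\log2)\,\mu(|z|\le\rho/2)\le\int\log_+\frac{\rho^k}{\sqrt\lambda}\,d\nu_k(\lambda)\le C_k\,\rho^{\frac{2k}{s_k+1}}|\log\rho|^{C_k}.$$
The exponent tends to $2/s_\infty$ as $k\to\infty$. This proves Theorem 2.

## VI. Conclusions

The bottleneck rule of [1] extends to every fixed Gaussian tensor network with fixed dimension ratios. The ratios decide which cuts are minimal. Both the presence of a gap and the exponent at zero then depend only on how those cuts are ordered.

For closed circuits the two spectra respond to different features of this order. The singular values are governed by the longest chain in one period. The Brown measure is governed by the number of blocks per period along long paths. On a single wire these two counts agree, which is why one integer controls both power laws in [1].

Two questions remain open. First, we have not determined the exact logarithmic correction when there are several longest chains. Second, Theorem 2 concerns the Brown measure, and we have not shown that the unperturbed eigenvalues converge to it. Such convergence is known for polynomials in full Gaussian matrices [22], but those results do not cover gates that act on only some of the tensor factors.

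## References

1. Z. Burda, A. Jarosz, G. Livan, M. A. Nowak and A. Swiech, Phys. Rev. E **82**, 061114 (2010); arXiv:1007.3594.
2. R. R. Müller, IEEE Trans. Inf. Theory **48**, 2086 (2002).
3. B. Collins, I. Nechita and K. Życzkowski, J. Phys. A **43**, 275303 (2010).
4. P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, JHEP **11**, 009 (2016).
5. S. X. Cui, M. H. Freedman, O. Sattath, R. Stong and G. Minton, J. Math. Phys. **57**, 062206 (2016).
6. M. B. Hastings, *The asymptotics of quantum max-flow min-cut*, arXiv:1603.03717.
7. K. Fitter, F. Loulidi and I. Nechita, Entropy **27**, 756 (2025); arXiv:2407.02559.
8. M. Hu and I. Nechita, *Canonical partial ordering from min-cuts and quantum entanglement in random tensor networks*, arXiv:2506.23894.
9. H. Xu, S. Fu, Y. Qiao and D. Tao, *Sharp norms from finite structure: graph matrices and structured chaoses*, arXiv:2609.14266.
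10. N. Cheng, C. Lancien, G. Penington, M. Walter and F. Witteveen, Ann. Henri Poincaré **25**, 2107 (2024).
11. T. Krüger and D. Renfrew, *Singularity degree of structured random matrices*, arXiv:2108.08811.
12. T. Mai and R. Speicher, *Fuglede–Kadison determinants of matrix-valued semicircular elements and capacity estimates*, arXiv:2406.15922.
13. J.-C. Picard and M. Queyranne, Math. Programming Study **13**, 8 (1980).
14. L. G. Brown, *Lidskii's theorem in the type II case*, Pitman Res. Notes Math. **123**, 1 (1986).
15. P. Śniady, J. Funct. Anal. **193**, 291 (2002).
16. U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).
17. I. Charlesworth and B. Collins, *Matrix models for ε-free independence*, Arch. Math. **116**, 585 (2021).
18. M. Caspers and P. Fima, *Graph products of operator algebras*, J. Noncommut. Geom. **11**, 367 (2017).
19. W. Hachem, P. Loubaton and J. Najim, Ann. Appl. Probab. **17**, 875 (2007).
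20. Z. Burda, M. A. Nowak and A. Swiech, Phys. Rev. E **86**, 061137 (2012).
21. U. Haagerup and H. Schultz, Publ. Math. IHÉS **109**, 19 (2009).
22. Y. Han, arXiv:2606.01664; B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, arXiv:2611.12785.
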